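# High-Order Flow Matching: Exact Minimax Rates and a Wasserstein Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order flow matching learns the first $K$ time derivatives of a generative flow. For sub-Gaussian Hölder targets and a terminal time $T<1$, Su et al. [2025] bound its errors by powers of $n$ whose exponents vanish as the token dimension grows. We find the optimal rates in this model. They depend on the terminal signal-to-noise ratio $\kappa$. In every dimension, the minimax $W_p$ error is of order $n^{-1/2}$ below an explicit threshold $p_c(\kappa)$, and is $n^{-p_c/(2p)+o(1)}$ from the threshold on. For $\kappa>1$, the minimax $K$-order velocity risk in $\mathbb R^d$ is of exact order $(\log n)^{d/2+2K-2}/n$. An attention network of polylogarithmic size attains both rates, with no Lipschitz assumption on the true velocity and no consistency constraint.

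## 1 Introduction

We determine the minimax rates of $K$-order flow matching in the statistical model of Su et al. [2025]. One observes $n$ samples from a Hölder density $q(x)\le C_1e^{-C_2|x|^2/2}$ on $\mathbb R^d$. The goal is to learn the velocity fields $u^1,\dots,u^K$ of the path $X_t=\mu_tX_1+\sigma_tX_0$, and to generate from its law $P_T$ at a fixed time $T<1$.

For transformers with token dimension $d_0$, Su et al. [2025, Theorems 4.2 and 4.3] obtain velocity risk $\widetilde O(n^{-1/(10d_0)})$ and $W_2$ error $\widetilde O(n^{-1/(18d_0)})$. However, their optimality statement (their Theorem 4.4) requires the relation $18d_0(\beta+1)=d+2\beta$, where $\beta$ is the smoothness. It also relies on a lower bound for estimating $q$, whereas the upper bound concerns $P_T$. The optimal rates for the quantities in their theorems are therefore left open.

We show that the answer is governed by

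$$
\kappa:=\frac{\mu_T^2}{C_2\sigma_T^2},\qquad
p_c:=\begin{cases}\dfrac{(1+\kappa)^2}{2\kappa},&\kappa\le1,\\[2mm]\dfrac{(1+\kappa)^2}{1+\kappa^2},&\kappa\ge1.\end{cases}\tag{1.1}
$$

**Contributions.**

- **The Optimal Distribution Rate.** The minimax exponent in $W_p$ is $\min\{1/2,\,p_c/(2p)\}$ for all $d$, $\beta$ and $p\in[1,\infty)$, and flow matching of every order attains it (Theorems 4.3 and 4.4). In $W_2$, the exponent $1/(18d_0)$ thus improves to $1/2$ for $\kappa\le1$, and to $(1+\kappa)^2/(4+4\kappa^2)>1/4$ for $\kappa>1$. Block et al. [2022] found the latter exponent for the smoothed empirical measure when $d=1$. To our knowledge, the case $d\ge2$ and the threshold for general $p$ are new.

- **The Exact Price of the Order.** For $\kappa>1$, the minimax velocity risk is $(\log n)^{d/2+2K-2}/n$ up to constants (Theorems 4.2 and 4.4). Su et al. [2025, Section 5] raise the question of how the rates depend on $K$. In their model, each additional order multiplies the velocity risk by $(\log n)^2$ and leaves the Wasserstein rate unchanged.

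- **A Consistent Objective and a Finite-Step Sampler.** Our loss identifies the true derivatives of the flow, so the consistency constraint is not needed. The $W_2$ guarantee holds for the deterministic Taylor sampler with $\widetilde O(n^{1/K})$ steps.

**Organization.** Section 2 fixes the setting and Section 3 defines the method. Section 4 states the rates, and Section 5 discusses their scope. Appendix A reviews earlier work. Appendices B to F contain the proofs.

**Notation.** We write $\gamma_\tau$ for the density of $N(0,\tau I_d)$, and $\gamma=\gamma_1$. The centered ball of radius $r$ is $\mathbb B(r)$, and $\Pi_r$ is the projection onto it. Positive constants $c,C$ may depend on $d,K,p$, the path and the target class, but not on $n$ or $q$. All bounds are for $n$ larger than such a constant.

## 2 Preliminaries

**Affine Paths.** Let $X_0\sim\gamma$ and $X_1\sim Q$ be independent, and let $X_t=\mu_tX_1+\sigma_tX_0$ have law $P_t$ and density $p_t$. Fix $0<t_0<T<1$. We assume that $\mu,\sigma:[0,T]\to[0,1]$ are smooth, with $\mu_0=0$, $\sigma_0=1$, $\sigma_T>0$, and $\dot\mu_t>0>\dot\sigma_t$ on $(0,T]$.

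The law of $X_1$ given $X_t=x$ is proportional to $e^{\ell_{x,t}(y)}Q(\mathrm dy)$, where

$$
\ell_{x,t}(y):=\frac{\mu_t}{\sigma_t^2}\langle x,y\rangle-\frac{\mu_t^2}{2\sigma_t^2}|y|^2.
$$

Its moments are $m_\alpha(x,t):=\mathbb E[X_1^\alpha\mid X_t=x]$. We collect those with $1\le|\alpha|\le2K-1$ in a vector $m$.

**High-Order Velocity.** The field $u^1(x,t)=\mathbb E[\dot X_t\mid X_t=x]$ satisfies $\partial_tp_t+\operatorname{div}(p_tu^1)=0$ [Lipman et al., 2023]. The $k$-th time derivative of its flow is the field $u^k$ given by

$$
u^{k+1}:=(\partial_t+u^1\cdot\nabla)u^k,
$$

as in Su et al. [2025, Definition 3.1 and Remark 3.1].

**Empirical Path.** The data $Y_1,\dots,Y_n$ are i.i.d. from $Q$. Replacing $Q$ by their empirical measure defines $p^n_t$, $m^n$ and $u^{k,n}$.

For our sub-Gaussian targets, we put $R:=C_R\sqrt{\log n}$ and $\Omega:=\{\max_i|Y_i|\le R\}$. We take $C_R$ so large that $\Omega^c$ and each event $\{|X_t|>R\}$, $t\in[0,T]$, have probability at most $n^{-8-2p}$.

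**Transformers.** Let $\mathcal A_N$ be the class of softmax attention heads with at most $N$ learned memory tokens $(y_i,b_i)\in\mathbb B(R)\times\mathbb R$. The query is $(\mu_tx/\sigma_t^2,\,-\mu_t^2/(2\sigma_t^2),\,1)$, the keys are $(y_i,|y_i|^2,b_i)$, and the values are $(y_i^\alpha)_\alpha$. The output is

$$
g_\alpha(x,t)=\frac{\sum_iy_i^\alpha\, e^{b_i+\ell_{x,t}(y_i)}}{\sum_ie^{b_i+\ell_{x,t}(y_i)}}.\tag{2.1}
$$

## 3 High-Order Flow Matching without the Consistency Constraint

Su et al. [2025] regress $u^k$ on $\mu_t^{(k)}X_1+\sigma_t^{(k)}X_0$. This is valid under their consistency constraint, which can fail. For $\mu_t=t$ and $\sigma_t=1-t$, the second-order target is zero. Yet for $q=\gamma$ the flow is $\sqrt{t^2+(1-t)^2}\,x$, and its acceleration is not zero. We therefore learn the moments $m$ and compute the velocities from them.

### 3.1 High-Order Velocity from Moments

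Give each coordinate of $x$ weight $1$, and give $m_\alpha$ weight $|\alpha|$. Weights add under products.

**Theorem 3.1** (Polynomial Read-Out). There are vector polynomials $U_k(t,x,m)$ of weight at most $2k-1$, with coefficients smooth in $t\in[0,T]$, such that $u^k(x,t)=U_k(t,x,m(x,t))$ for every $Q$ with finite moments of all orders.

*Proof.* See Appendix B. □

### 3.2 Training and Sampling

**Definition 3.1** (High-Order Loss). For a network $g=(g_\alpha)_{1\le|\alpha|\le2K-1}$, let

$$
\widehat{\mathcal L}(g):=\frac1n\sum_{i=1}^n\int_0^T\mathbb E_{X_0}\sum_\alpha\big(g_\alpha(\mu_tY_i+\sigma_tX_0,t)-Y_i^\alpha\big)^2\,\mathrm dt.
$$

For $K=1$ this is the standard conditional flow matching loss, up to parametrization and time weighting. Since $m^n$ is the conditional mean of the regression target,

$$
\mathcal E(g):=\widehat{\mathcal L}(g)-\widehat{\mathcal L}(m^n)=\int_0^T\!\!\int|g-m^n|^2\,p_t^n\,\mathrm dx\,\mathrm dt.\tag{3.1}
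$$

**Definition 3.2** (Taylor Sampler). Let $h=T/M$. Draw $z_0\sim\gamma$ and iterate

$$
z_{j+1}=z_j+\sum_{k=1}^K\frac{h^k}{k!}\,U_k\big(jh,z_j,g(z_j,jh)\big),\qquad 0\le j<M.
$$

We write $\widehat P_T$ for the law of $\Pi_{\log n}(z_M)$ given the data.

## 4 Statistical Rates of High-Order Flow Matching

We use the target class of Su et al. [2025, Assumption 4.1].

**Assumption 4.1** (Sub-Gaussian Hölder Target). The density $q$ has $\beta$-Hölder norm at most $B$ and satisfies $q(x)\le C_1e^{-C_2|x|^2/2}$. We call this class $\mathcal Q$.

### 4.1 Velocity Approximation

**Theorem 4.1** (Approximation by One Attention Head). Let $0<\epsilon\le1/n$ and $N\ge C(\log(1/\epsilon))^d$. On $\Omega$, some $g\in\mathcal A_N$ has $\mathcal E(g)\le\epsilon$. For every $N$, all members of $\mathcal A_N$ are $n$-Lipschitz on $\mathbb B(\log n)\times[0,T]$.

*Proof.* See Appendix C. □

**Definition 4.1** (Trained Network). Let $A$ be a sufficiently large constant and let $L\ge n$. Take $N$ as in Theorem 4.1 with $\epsilon=L^{-A}$. Let $\mathcal T\supseteq\mathcal A_N$ be any network class whose members are $L$-Lipschitz on $\mathbb B(\log n)\times[0,T]$. The trained network $\widehat g$ is a measurable minimizer of $\widehat{\mathcal L}$ over $\mathcal T$, up to an error $L^{-A}$.

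The smallest choice is $\mathcal T=\mathcal A_N$ with $O((\log n)^d)$ parameters. We place no upper bound on the size of $\mathcal T$.

### 4.2 Velocity Estimation

The risk of Su et al. [2025, Definition 4.2] is

$$
\mathcal R_K(\widehat u):=\sum_{k=1}^K\frac1{T-t_0}\int_{t_0}^T\!\!\int|\widehat u^k-u^k|^2\,p_t\,\mathrm dx\,\mathrm dt.
$$

This risk also charges regions that contain no data, so we shrink the network output there. Let $\phi_\alpha(y):=(\Pi_Ry)^\alpha$, and let $\operatorname{clip}_\alpha$ truncate to $[-R^{|\alpha|},R^{|\alpha|}]$. Set $\widehat u^k:=U_k(t,x,\widetilde g)$, where

$$
\widetilde g_\alpha(x,t):=\frac{n\sigma_t^dp_t^n(x)\operatorname{clip}_\alpha(\widehat g_\alpha(x,t))+\phi_\alpha(x/\mu_t)}{n\sigma_t^dp_t^n(x)+1}.\tag{4.1}
$$

**Theorem 4.2** (High-Order Velocity Estimation). For all $d,K\ge1$,

$$
\sup_{q\in\mathcal Q}\mathbb E\,\mathcal R_K(\widehat u)\le C\,\frac{(\log n)^{d/2+2K-2}}{n}.
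$$

*Proof.* See Appendix D. □

### 4.3 Distribution Estimation

**Theorem 4.3** (High-Order Distribution Estimation in $W_p$). Let $d,K,M\ge1$ and $p\in[1,\infty)$. The Taylor sampler with $g=\widehat g$ satisfies

$$
\sup_{q\in\mathcal Q}\mathbb E\,W_p(\widehat P_T,P_T)\le(\log n)^CM^{-K/p}+
\begin{cases}Cn^{-1/2},&p<p_c,\\ n^{-p_c/(2p)}e^{C\sqrt{\log n}},&p\ge p_c.\end{cases}
$$

In particular, $M=\widetilde O(n^{\min\{p,p_c\}/(2K)})$ steps make the first term negligible.

*Proof.* See Appendix E. □

### 4.4 Minimax Optimality

**Theorem 4.4** (Matching Lower Bounds). Let $B$ and $C_1$ be sufficiently large in terms of $d,\beta,C_2$ and the path. The infima below range over all estimators.

1. The risk $\mathfrak M_n:=\inf_{\widehat P}\sup_{q\in\mathcal Q}\mathbb E\,W_p(\widehat P,P_T)$ is at least $cn^{-1/2}$. For $p\ge p_c$,

$$
\mathfrak M_n\ge\begin{cases}n^{-p_c/(2p)}e^{c\sqrt{\log n}},&\kappa\ne1,\\ c\,n^{-p_c/(2p)}/\log n,&\kappa=1.\end{cases}
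$$

2. If $\kappa>1$, then $\inf_{\widehat u}\sup_{q\in\mathcal Q}\mathbb E\,\mathcal R_K(\widehat u)\ge c(\log n)^{d/2+2K-2}/n$.

*Proof.* See Appendix F. □

For $\kappa\ne1$, the factor $e^{C\sqrt{\log n}}$ in Theorem 4.3 therefore has the right form. No power of $\log n$ can replace it.

**Remark 4.1** (Comparison with Earlier Results). The sharpest earlier bounds we know for estimating $P_T$ concern the smoothed empirical measure $p_T^n$. Nietert et al. [2021] give the rate $n^{-1/(2p)}$ in general, and $n^{-1/2}$ when $p<1+1/(2\kappa)$. Our exponent exceeds $1/(2p)$ for every $p>1$, and $p_c>1+1/(2\kappa)$ for every $\kappa$. Block et al. [2022] settle the exponent for $p=2$ when $\kappa<1$, and when $\kappa>1$ and $d=1$. Lemma E.2 and Theorem 4.4 cover all $d$, $p$ and $\kappa$, and show that no estimator has a better exponent.

## 5 Discussion, Limitations, and Open Questions

The two lower bounds have different causes. The Wasserstein rate is set by one light cluster at distance of order $\sqrt{\log n}$, whose weight is hard to estimate. The velocity rate is set by a thin shell on which the conditional law of $X_1$ switches between two distant regions. Each time derivative amplifies this switch by a factor $\log n$. Both examples are infinitely smooth, so $\beta$ does not enter the rates.

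We keep $T<1$ fixed, as the proofs of Su et al. [2025] do. Our constants are not uniform as $T\to1$, and we claim no new rate for estimating $q$ itself. Our networks use learned memory tokens, which their architecture does not include. We assume near-exact minimization of the loss and do not analyze an optimizer.

Three questions remain: the exact velocity risk for $\kappa\le1$, the subpolynomial Wasserstein factor at $\kappa=1$, and the smallest sufficient number of steps.

## 6 Concluding Remarks

At a fixed terminal time, the optimal exponents of high-order flow matching do not depend on dimension or smoothness. The Wasserstein exponent is determined by $p$ and the signal-to-noise ratio. A higher order costs an explicit logarithmic factor in velocity risk and lowers the number of sampling steps that suffice.

**Related Work.** Appendix A gives further references and the origins of our tools.

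# Appendix

## A Related Work

**Statistical Rates of Flow Models.** Niles-Weed and Berthet [2022] give minimax Wasserstein rates for estimating $q$ itself. Fukumizu et al. [2024], Stéphanovitch et al. [2025] and Gao and Jiao [2026] study flow models for that task under density lower bounds or shape constraints. Kunkel and Trabs [2025] compare the trained flow with the empirical path, and we adopt this viewpoint.

**Smoothed Empirical Measures.** Goldfeld et al. [2020] prove the parametric rate in $W_1$ and show that $W_2$ is sensitive to the tails. Block et al. [2022] is the closest work to ours, and Appendix F.1 adapts their two-cluster example. Bounding $W_p$ by a weighted norm of a flux follows Peyre [2018] and Ledoux [2017].

**Score Estimation.** Wibisono et al. [2024] and Zhang et al. [2024] regularize the empirical score in low-density regions. At fixed noise, their bounds are $1/n$ up to logarithms. Our shrinkage (4.1) is in the same spirit. Lemma D.1 identifies the exact logarithm.

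**High-Order Methods and Attention.** Meng et al. [2021] learn higher moments by denoising, and Gatmiry et al. [2026] express time derivatives of the flow through posterior moments. Theorem 3.1 is a version of the latter observation. Taylor samplers appear in Dockhorn et al. [2022]. Lemma E.3 tracks density ratios as in Li et al. [2024]; see Huang et al. [2025] for high-order solvers. Adibi et al. [2026] implement empirical denoisers by softmax attention. The moment matching in Appendix C follows Ghosal and van der Vaart [2001].

## B Proofs in Section 3

*Proof of Theorem 3.1.* Substituting $X_0=(X_t-\mu_tX_1)/\sigma_t$ gives

$$
u^1(x,t)=\frac{\dot\sigma_t}{\sigma_t}x+\Big(\dot\mu_t-\frac{\mu_t\dot\sigma_t}{\sigma_t}\Big)\mathbb E[X_1\mid X_t=x],\tag{B.1}
$$

which has weight $1$. Since $\ell_{x,t}\le|x|^2/(2\sigma_t^2)$ and $Q$ has all moments, we may differentiate under the integral. For $\partial\in\{\partial_t,\partial_{x_1},\dots,\partial_{x_d}\}$,

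$$
\partial m_\alpha=\operatorname{Cov}\big(X_1^\alpha,(\partial\ell_{x,t})(X_1)\mid X_t=x\big).\tag{B.2}
$$

Thus $\partial_{x_i}$ raises the weight by at most $1$, and $\partial_t$ raises it by at most $2$. So $\partial_t+u^1\cdot\nabla$ raises it by at most $2$, and the claim follows by induction. □

We record a consequence. If $r\ge1$, $|x|\le r$ and $|a_\alpha|,|a'_\alpha|\le r^{|\alpha|}$ for all $\alpha$, then

$$
|U_k(t,x,a)|\le Cr^{2k-1},\qquad|U_k(t,x,a)-U_k(t,x,a')|\le Cr^{2k-2}\sum_\alpha r^{1-|\alpha|}|a_\alpha-a'_\alpha|.\tag{B.3}
$$

## C Proof of Theorem 4.1

### C.1 Main Proof

Take $r^2=C\log(1/\epsilon)$ with $C$ large, so that $r\ge2R$. For $|x|\le r$ and $|y|\le R$ we have $|\ell_{x,t}(y)|\le Z:=C'r^2$. For an integer $D\ge e^2Z$, the Taylor polynomial of $e^\ell$ of degree $D-1$ has error at most $e^Z(eZ/D)^D\le e^{Z-D}$ there.

By Carathéodory's theorem, some probability measure on at most $\binom{2D+2K+d}{d}$ data points has the same moments as the empirical measure up to degree $2D+2K$. Let $g$ be the head (2.1) with these atoms and log-weights.

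The two measures give the same integral to $y^\alpha$ times the Taylor polynomial, for $0\le|\alpha|\le2K-1$. Both give $e^\ell$ an integral of at least $e^{-Z}$. Hence

$$
|g-m^n|\le CR^{2K-1}e^{2Z-D}\quad\text{on }\mathbb B(r)\times[0,T].
$$

The right side is at most $\sqrt{\epsilon/2}$ for some $D\le C\log(1/\epsilon)$. Outside $\mathbb B(r)$ we have $|g-m^n|\le CR^{2K-1}$, and $p^n_t$ has mass at most $Ce^{-r^2/16}$ there. So $\mathcal E(g)\le\epsilon$.

Finally, (B.2) bounds the first derivatives of any head by $CR^{2K}(R+|x|)$. This is $o(n)$ on $\mathbb B(\log n)$. □

### C.2 Uniform Accuracy of the Trained Network

**Lemma C.1.** Fix constants $C',A'\ge1$. If $A$ is large enough, then on $\Omega$ we have $|\widehat g-m^n|\le n^{-A'}$ throughout $\mathbb B(C'R)\times[0,T]$.

*Proof.* Theorem 4.1 gives $\mathcal E(\widehat g)\le2L^{-A}$. Since $m^n\in\mathcal A_n$, the difference $\widehat g-m^n$ is $2L$-Lipschitz on the stated set. Also $p_t^n\ge n^{-C}$ there.

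If the difference exceeds $n^{-A'}$ at one point, it exceeds $n^{-A'}/2$ on a subset of volume at least $c(n^{-A'}/L)^{d+1}$. By (3.1),

$$
2L^{-A}\ge c\,n^{-C-(d+3)A'}L^{-d-1}.
$$

As $L\ge n$, this is impossible for large $A$. □

## D Proof of Theorem 4.2

### D.1 Auxiliary Lemma

**Lemma D.1** (Estimating Lipschitz Posterior Means). Let $V_1,\dots,V_n$ be i.i.d. from a sub-Gaussian law $P$, with $n\ge4$. Put $\rho=P*\gamma$, $\widehat\rho=\frac1n\sum_i\gamma(\cdot-V_i)$, $\eta=1/n$ and $\pi_x(\mathrm dy)=\gamma(x-y)P(\mathrm dy)/\rho(x)$. For a $1$-Lipschitz function $\phi$, let

$$
\widehat\phi(x):=\frac{\frac1n\sum_i\gamma(x-V_i)\phi(V_i)+\eta\,\phi(x)}{\widehat\rho(x)+\eta}.
$$

Then $\mathbb E\int(\widehat\phi-\pi_x\phi)^2\rho\le Cd\int\min\{\rho,\eta\}$, with $C$ absolute.

*Proof.* **Step 1: An identity.** Let $v(x)$ be the trace of the covariance of $\pi_x$. Differentiating $\rho$ gives

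$$
v=d+\Delta\log\rho,\qquad\int|y-x|^2\pi_x(\mathrm dy)=d+\Delta\rho/\rho.
$$

Put $H=\rho^2/(\rho+\eta)^2$, so that $\eta H\le\min\{\rho,\eta\}$. The function $\rho$ and its derivatives have Gaussian decay. Integration by parts therefore gives

$$
\int Hv+\int\frac{2\eta|\nabla\rho|^2}{(\rho+\eta)^3}=d\int H.\tag{D.1}
$$

Both terms on the left are nonnegative.

**Step 2: Bias.** Fix $x$ and subtract a constant from $\phi$ so that $\phi(x)=0$. This does not change the error at $x$. Let $\bar\phi=\rho\,\pi_x\phi/(\rho+\eta)$ and $b(x)=(\bar\phi-\pi_x\phi)^2$. Since $|\phi(y)|\le|y-x|$,

$$
b\le\frac{\eta^2}{(\rho+\eta)^2}\Big(d+\frac{\Delta\rho}{\rho}\Big).
$$

Integrating by parts and using (D.1),

$$
\int b\rho\le d\int\frac{\eta^2\rho}{(\rho+\eta)^2}+\int\frac{2\eta^2|\nabla\rho|^2}{(\rho+\eta)^3}\le2d\int\min\{\rho,\eta\}.\tag{D.2}
$$

**Step 3: Fluctuation.** Let $k_i=\gamma(x-V_i)\in[0,1]$, and let $\zeta_i$ be the centered version of $k_i(\phi(V_i)-\bar\phi)$. The subtracted mean is $\eta\bar\phi$. Hence, with $S=\frac1n\sum_i\zeta_i$,

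$$
\widehat\phi-\bar\phi=\frac{S}{\widehat\rho+\eta},\qquad\mathbb E\zeta_1^2\le\rho\,(\operatorname{Var}_{\pi_x}\phi+b)\le\rho\,(v+b).
$$

Put $\widehat\rho_-=\frac1n\sum_{i\ge3}k_i$. For $\lambda>0$, Cauchy–Schwarz gives

$$
\big(\mathbb E\,\zeta_1e^{-\lambda k_1/n}\big)^2=\big(\mathbb E\,\zeta_1(e^{-\lambda k_1/n}-1)\big)^2\le\lambda^2\eta^2\rho\,\mathbb E\zeta_1^2.
$$

Expanding $S^2$ and using independence,

$$
\mathbb E[S^2e^{-\lambda\widehat\rho}]\le\eta\,\mathbb E\zeta_1^2\,(1+\lambda^2\eta\rho)\,\mathbb Ee^{-\lambda\widehat\rho_-}.
$$

Multiply by $\lambda e^{-\lambda\eta}$ and integrate over $\lambda>0$:

$$
\mathbb E\frac{S^2}{(\widehat\rho+\eta)^2}\le\eta\,\mathbb E\zeta_1^2\,\Big(\mathbb E(\widehat\rho_-+\eta)^{-2}+6\eta\rho\,\mathbb E(\widehat\rho_-+\eta)^{-4}\Big).
$$

Chernoff's bound gives $\mathbb P(\widehat\rho_-\le\rho/4)\le e^{-n\rho/16}$. So $\mathbb E(\widehat\rho_-+\eta)^{-j}\le C(\rho+\eta)^{-j}$ for $j=2,4$. It follows that

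$$
\int\rho\,\mathbb E(\widehat\phi-\bar\phi)^2\le C\eta\int H(v+b)\le Cd\int\min\{\rho,\eta\},
$$

by (D.1) and (D.2). Adding the bias proves the lemma. □

### D.2 Main Proof of Theorem 4.2

Fix $t\in[t_0,T]$ and let $m^R_\alpha=\mathbb E[\phi_\alpha(X_1)\mid X_t=x]$. By conditional Jensen, all moments of $X_t$, $m(X_t,t)$ and $m^R(X_t,t)$ are bounded. The mean value theorem and Hölder's inequality give

$$
\|u^k-U_k(t,\cdot,m^R)\|_{L^2(p_t)}\le C\sum_\alpha\|X_1^\alpha-\phi_\alpha(X_1)\|_{L^4}\le C\,\mathbb P(|X_1|>R)^{1/8}\le C/n.
$$

It remains to compare $U_k(t,x,\widetilde g)$ with $U_k(t,x,m^R)$. Both $|\widetilde g_\alpha|$ and $|m^R_\alpha|$ are at most $R^{|\alpha|}$. By the first bound in (B.3), the event $\Omega^c$ and the region $|x|>R$ contribute $O(1/n)$ to the risk.

Apply Lemma D.1 at the point $x/\sigma_t$, with $V_i=\mu_tY_i/\sigma_t$ and the test function $\phi_\alpha(\sigma_t\cdot/\mu_t)$. This function is $CR^{|\alpha|-1}$-Lipschitz because $t\ge t_0$. On $\Omega$ and for $|x|\le R$, Lemma C.1 shows that $\widetilde g_\alpha$ is within $1/n$ of the resulting estimator $\widehat\phi$. Gaussian decay of $\rho$ gives $\int\min\{\rho,1/n\}\le CR^d/n$. Therefore

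$$
\mathbb E\Big[\mathbf 1_\Omega\int_{\mathbb B(R)}R^{2-2|\alpha|}\,|\widetilde g_\alpha-m^R_\alpha|^2\,p_t\Big]\le CR^d/n.
$$

By the second bound in (B.3), the $k$-th term of the risk is at most $CR^{4k-4+d}/n$. Sum over $k\le K$ and recall that $R^2\asymp\log n$. □

## E Proof of Theorem 4.3

### E.1 Auxiliary Lemmas

We use the following result [Ambrosio et al., 2008, Theorem 8.3.1]. Let $p>1$, and let $(\nu_r)_{r\in[0,1]}$ be a weakly continuous curve of probability measures with finite $p$-th moments. If $\partial_r\nu_r+\operatorname{div}(v_r\nu_r)=0$, then $W_p(\nu_0,\nu_1)\le\int_0^1\|v_r\|_{L^p(\nu_r)}\,\mathrm dr$.

Suppose that two positive densities satisfy $\nu_1-\nu_0=-\operatorname{div}J$. Their linear interpolation obeys $\nu_r\ge(1-r)\nu_0$, so

$$
W_p(\nu_0,\nu_1)\le p\Big(\int|J|^p\nu_0^{1-p}\Big)^{1/p}.\tag{E.1}
$$

This bound is poor where the flux exceeds the density. The first lemma repairs it by adding mass at those places.

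**Lemma E.1** (Flux Bound with a Smaller Exponent). Let $1<s\le p$. Let $\rho,\widehat\rho$ be positive probability densities with $\widehat\rho-\rho=-\operatorname{div}J$. Then

$$
W_p^p(\widehat\rho,\rho)\le C_p\Big(1+\int|x|^p(\rho+\widehat\rho)\Big)\|J\|_s^s,\qquad\text{where }\|J\|_s^s:=\int(1+|x|)^p|J|^s\rho^{1-s}.
$$

*Proof.* Let $\omega=|J|\mathbf 1\{|J|>\rho\}$ and $\epsilon=\int\omega$. Then $\int(1+|x|)^p\omega\le\|J\|_s^s$. If $\epsilon>1/2$, the independent coupling proves the claim.

Otherwise put $\nu_0=(1-\epsilon)\rho+\omega$ and $\nu_1=(1-\epsilon)\widehat\rho+\omega$. Leaving the mass $(1-\epsilon)\rho$ in place gives

$$
W_p^p(\rho,\nu_0)\le2^{p-1}\Big(\epsilon\int|x|^p\rho+\int|x|^p\omega\Big),
$$

and the same holds for $\widehat\rho$ and $\nu_1$. Moreover, $\nu_1-\nu_0=-(1-\epsilon)\operatorname{div}J$ and $\nu_0\ge\frac12\max\{\rho,|J|\}$. By (E.1),

$$
W_p^p(\nu_0,\nu_1)\le C_p\int\min\{|J|,\,|J|^p\rho^{1-p}\}\le C_p\int|J|^s\rho^{1-s}.
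$$

The triangle inequality finishes the proof. □

From here on, $\xi:=(1+1/\kappa)/2$. Note that $p_c>\max\{1,\xi\}$.

**Lemma E.2** (Smoothed Empirical Measure). Let $P$ give mass $w_z$ to the cube $z+[0,1)^d$, and suppose that

$$
w_z\le e^{C(1+|z|)-|z|^2/(2\kappa)}\qquad\text{for all }z\in\mathbb Z^d.\tag{E.2}
$$

Define $\rho$ and $\widehat\rho$ as in Lemma D.1. Then $\mathbb EW_p(\widehat\rho,\rho)$ is at most $Cn^{-1/2}$ for $p<p_c$, and at most $n^{-p_c/(2p)}e^{C\sqrt{\log n}}$ for $p\ge p_c$.

*Proof.* Since $W_p$ increases with $p$, we may assume $p>\max\{1,\xi\}$. Fix $s\le p$ with $\max\{1,\xi\}<s<p_c$. The constants below do not depend on $s$.

**Step 1: The flux.** Let $j_y(x)=y\int_0^1\gamma(x-ry)\,\mathrm dr$. Then $\gamma(\cdot-y)-\gamma=-\operatorname{div}j_y$. Hence

$$
\widehat\rho-\rho=-\operatorname{div}J,\qquad J=\frac1n\sum_i(j_{V_i}-\mathbb Ej_{V_i}).
$$

Write $J=\sum_zJ_z$ by inserting the indicator of each cube into $j_y$. Let $\bar j_z$ be the supremum of $|j_y|$ over the cube. Cubes with $w_z=0$ are omitted.

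We symmetrize $J_z$ with independent signs. If the cube contains $N_z$ samples, Khintchine's inequality bounds the $s$-th moment of the signed sum at $x$ by $C(N_z\bar j_z(x)^2)^{s/2}$. Integrating in $x$, applying Kahane's inequality and using $\mathbb EN_z=nw_z$, we obtain

$$
\big(\mathbb E\|J\|_s^2\big)^{1/2}\le\sum_z\big(\mathbb E\|J_z\|_s^2\big)^{1/2}\le Cn^{-1/2}\sum_z\sqrt{w_z}\,\|\bar j_z\|_s.\tag{E.3}
$$

**Step 2: One cube.** Write $E$ for a factor of the form $e^{C(1+|x|+|z|)}$. A fixed ball has $P$-mass at least $1/2$ by (E.2). Consequently,

$$
\bar j_z(x)\le E\int_0^1\gamma(x-rz)\,\mathrm dr,\qquad\rho(x)\ge E^{-1}\max\{\gamma(x),\,w_z\gamma(x-z)\}.
$$

A maximum dominates every weighted geometric mean. So for each $b\in[0,s-1]$,

$$
\rho(x)^{1-s}\le E\,\gamma(x)^{1-s}\big(w_ze^{\langle x,z\rangle-|z|^2/2}\big)^{-b}.
$$

If also $b\le s/2$, we can bound $w_z^{s/2-b}$ by (E.2). A Gaussian integral then gives

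$$
w_z^{s/2}\int E\,\gamma(x-rz)^s\rho(x)^{1-s}\,\mathrm dx\le\exp\Big(C(1+|z|)+\tfrac12F(r,b)|z|^2\Big),\tag{E.4}
$$

where

$$
F(r,b):=(sr-b)^2-sr^2+2\xi b-\frac{s}{2\kappa}.
$$

**Step 3: The choice of $b$.** Let $b(r)$ be the point of $[0,s-1]$ nearest to $sr-\xi$. We check that $b(r)\le s/2$. For $\kappa\ge1$, we have $s<2$, so $s-1\le s/2$. For $\kappa<1$, we have $s<p_c=(1+\kappa)\xi<2\xi$, so $s-\xi\le s/2$.

Direct substitution gives

$$
F(r,b(r))+\frac s{2\kappa}=\begin{cases}s(s-1)r^2,&sr\le\xi,\\ (s-1)\xi^2-s(r-\xi)^2,&\xi\le sr\le\xi+s-1,\\ s(s-1)(1-r)^2+(s-1)/\kappa,&sr\ge\xi+s-1.\end{cases}
$$

On $[0,1]$ the first branch increases and the third decreases. The middle branch is nonempty because $s>\xi$, so it contains the maximum. Thus

$$
F(r,b(r))\le(s-1)\xi^2-s(\xi-1)_+^2-\frac s{2\kappa}=
\begin{cases}\dfrac{1+\kappa^2}{4\kappa^2}\,(s-p_c),&\kappa\ge1,\\[2mm]\dfrac1{2\kappa}\,(s-p_c),&\kappa<1.\end{cases}
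$$

**Step 4: Summation.** Put $\delta=p_c-s$. Jensen's inequality in $r$ and (E.4) give $\sqrt{w_z}\,\|\bar j_z\|_s\le e^{C(1+|z|)-c\delta|z|^2}$. The sum over $z$ is at most $e^{C/\delta}$.

The random moment $\int|x|^p\widehat\rho$ has a bounded second moment. Lemma E.1, Cauchy–Schwarz and (E.3) therefore yield

$$
\mathbb EW_p(\widehat\rho,\rho)\le C\big(\mathbb E\|J\|_s^2\big)^{s/(2p)}\le e^{C/\delta}\,n^{-s/(2p)}.
$$

For $p<p_c$, take $s=p$. For $p\ge p_c$, take $\delta=(\log n)^{-1/2}$. □

**Lemma E.3** (Sampler Error). On $\Omega$, $\;W_p(\widehat P_T,p_T^n)\le(\log n)^CM^{-K/p}+C/n$.

*Proof.* The left side is at most $C\log n$. We may therefore assume that $M$ exceeds any fixed power of $R$.

**Step 1: Removing the network.** By (B.1) and (B.2), $|u^{1,n}|\le C(|x|+R)$ and $\|\nabla u^{1,n}\|\le CR^2$ everywhere. Choose $C'$ so that every sequence with $|z_0|\le R$ and

$$
|z_{j+1}|\le|z_j|+h\big(C(|z_j|+R)+2\big)
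$$

stays in $\mathbb B(C'R)$ for $j\le M$. On $\mathbb B(2C'R)$, Appendix B gives $|u^{k,n}|+\|\nabla u^{k,n}\|\le R^C$ for $k\le K+1$.

Let $\Phi_j$ be the $j$-th Taylor step with $m^n$ in place of $\widehat g$. On $\mathbb B(C'R)$, its terms of order $k\ge2$ have total $C^1$ norm at most $h$. Hence $\|\nabla\Phi_j-I\|\le ChR^2\le1/2$ there. By Lemma C.1 and (B.3), the network step differs from $\Phi_j$ by at most $hR^Cn^{-A'}\le h$.

For $|z_0|\le R$, both iterations thus stay in $\mathbb B(C'R)$. Let $\Phi=\Phi_{M-1}\circ\dots\circ\Phi_0$. For $A'$ large, the discrete Grönwall inequality gives

$$
|z_M-\Phi(z_0)|\le e^{CR^2}R^Cn^{-A'}\le1/n.
$$

**Step 2: Comparing densities.** Let $\Psi_j$ be the exact flow of $u^{1,n}$ over step $j$. The continuity equation gives

$$
p^n_{(j+1)h}(\Psi_jx)\det\nabla\Psi_j(x)=p^n_{jh}(x).
$$

Taylor's formula with integral remainder, and its derivative in $x$, show that $\Phi_j-\Psi_j$ has $C^1$ norm at most $h^{K+1}R^C$ on $\mathbb B(C'R)$. Also $|\nabla\log p_t^n|\le CR$ on $\mathbb B(2C'R)$. So the same identity holds for $\Phi_j$ up to a factor $\exp(\pm h^{K+1}R^C)$. Multiplying over $j$,

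$$
\gamma(x)\le e^{\eta}\,p^n_T(\Phi x)\det\nabla\Phi(x)\quad\text{for }|x|\le R,\qquad\eta:=M^{-K}R^C.
$$

Each $\Phi_j$ is injective on $\mathbb B(C'R)$, since $\|\nabla\Phi_j-I\|\le1/2$. Therefore $e^{-\eta}\Phi_\#(\gamma\mathbf 1_{\mathbb B(R)})\le p_T^n$.

**Step 3: Coupling.** We can now couple $z_0$ with $X\sim p^n_T$ so that $|z_0|\le R$ and $X=\Phi(z_0)$, outside an event of probability at most $\eta+n^{-8-2p}$. Outside this event, the output is within $1/n$ of $X$. On it, the distance is at most $2\log n+|X-\Pi_{\log n}X|$. The last term has $L^p$ norm at most $1/n$. □

### E.2 Main Proof of Theorem 4.3

By Assumption 4.1, the law of $\mu_TX_1/\sigma_T$ has density at most $Ce^{-|y|^2/(2\kappa)}$, so it satisfies (E.2). After scaling by $\sigma_T$, Lemma E.2 bounds $\mathbb EW_p(p^n_T,P_T)$ by the statistical term of the theorem.

On $\Omega$, add the bound of Lemma E.3. On $\Omega^c$, we have $W_p(\widehat P_T,P_T)\le C\log n$, which contributes $O(1/n)$. □

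## F Proof of Theorem 4.4

We use Le Cam's two-point bound [Tsybakov, 2009, Chapter 2] in the following form. Suppose that two laws have $\chi^2$ divergence at most $C/n$, and that their parameters are at distance $D$ in some metric. Then the error of any estimator based on $n$ samples, averaged over the two laws, has mean at least $cD$ and second moment at least $cD^2$.

### F.1 Distribution Estimation

We rescale the data by $\mu_T/\sigma_T$ and $X_T$ by $1/\sigma_T$. The noise is then standard, and the envelope is a large multiple of $e^{-|y|^2/(2\kappa)}$.

**Step 1: Two hypotheses.** Let $\chi$ be a smooth density supported in $\mathbb B(1)$. For large $u$, put $w=e^{-u^2/(2\kappa)}$ and $\delta=\sqrt{w/n}$. We always choose $u$ with $nw\ge1$, so that $\delta\le w$. Consider

$$
q_a=(1-a)\,\chi(\cdot+4e_1)+a\,\chi(\cdot-(u-1)e_1),\qquad a\in\{w,\,w+\delta\}.
$$

The second bump lies in $\mathbb B(u)$, so both densities belong to $\mathcal Q$. Their $\chi^2$ divergence is $\delta^2/(w(1-w))\le2/n$. It suffices to bound $W:=W_p(q_w*\gamma,\,q_{w+\delta}*\gamma)$ from below. For fixed $u$ the means differ by at least $cn^{-1/2}$, which proves $\mathfrak M_n\ge cn^{-1/2}$.

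**Step 2: Reduction to tails.** Project onto the first coordinate and shift by $3$. The two bumps then lie in $[-2,0]$ and $[H,H+2]$, where $H=u+1$. Let $G_0,G_1$ be their tail functions after adding the noise. Let $F_-,F_+$ be the tail functions of the mixtures with $a=w$ and $a=w+\delta$. With $\varphi$ and $\bar\Phi$ the standard normal density and tail, we have $G_0(x)\le\bar\Phi(x)$ and $G_1(x)\ge\bar\Phi(x-H)$.

Every coupling moves mass at least $F_+(x+l)-F_-(x)$ across $[x,x+l]$. Hence

$$
W^p\ge l^p\big(F_+(x+l)-F_-(x)\big).\tag{F.1}
$$

Take $x=H/2+\log(4/w)/H$, so that $w\varphi(x-H)=4\varphi(x)$. Then $x=\xi u+1-\xi+O(1/u)$, and

$$
x^2=\xi^2u^2+2\xi(1-\xi)u+O(1).\tag{F.2}
$$

**Step 3: The case $\kappa\le1$.** Choose $u=\sqrt{2\kappa\log n}$, so that $w=\delta=1/n$. The normal hazard rate at $y$ is at most $1+|y|$. So $G_1(x+l)\ge\frac34G_1(x)$ for $l=c/u$ with $c$ small. The likelihood ratio $\varphi(\cdot-H)/\varphi$ is increasing, which gives $w\bar\Phi(x-H)\ge4\bar\Phi(x)$. Therefore

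$$
F_+(x+l)-F_-(x)\ge\tfrac12wG_1(x)-\bar\Phi(x)\ge\bar\Phi(x)\ge c\varphi(x)/u.
$$

Since $2\kappa\xi^2=p_c$, (F.1) and (F.2) yield

$$
W^p\ge c\,u^{-p-1}n^{-p_c/2}e^{\xi(\xi-1)u}.
$$

This gives the claim for $\kappa<1$, where $\xi>1$, and for $\kappa=1$, where $\xi=1$.

**Step 4: The case $\kappa>1$.** Now $\xi<1$. Choose $u$ so that $\varphi(x)=\delta$. By (F.2), this equation reads

$$
\frac{1+\kappa^2}{4\kappa^2}u^2+2\xi(1-\xi)u=\log n+O(1),
$$

and by continuity it has a solution $u\asymp\sqrt{\log n}$. Since $p_c-1=2\kappa/(1+\kappa^2)<1$,

$$
\log(1/w)=(p_c-1)\big(\log n-2\xi(1-\xi)u\big)+O(1).
$$

Thus $nw\ge1$ and $\delta\ge n^{-p_c/2}e^{cu}$.

Take $l=1/H$, so that $x+l<H$. On $[x,x+l]$, the mixture with $a=w$ has density at most $\varphi(x)+w\varphi(H-x-l)\le C\delta$. Hence

$$
F_+(x+l)-F_-(x)\ge\delta\big(\tfrac12-\bar\Phi(x)\big)-C\delta/H\ge\delta/4.
$$

By (F.1), $W^p\ge\delta H^{-p}/4$, which proves part 1. □

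### F.2 Velocity Estimation

**Step 1: Change of coordinates.** Put $z=x/\mu_t$, $\tau_t=\sigma_t^2/\mu_t^2$ and $\rho_\tau=q*\gamma_\tau$. By (B.1), the flow solves $\mathrm dz/\mathrm d\tau=v^1:=-\frac12\nabla\log\rho_\tau$. Let $\mathcal D=\partial_\tau+v^1\cdot\nabla$ and $v^{k+1}=\mathcal Dv^k$. The chain rule gives

$$
u^K(\mu_tz,t)=\mu_t\dot\tau_t^K\,v^K+\sum_{k<K}c_k(t)v^k+\mu_t^{(K)}z,\tag{F.3}
$$

with smooth coefficients that do not depend on $q$. Here $\dot\tau_t\ne0$.

Since $\kappa>1$, we have $\tau_T<1/C_2$. Choose $t_1\in(t_0,T)$, $\tau_*>0$ and $\delta\in(0,1)$ such that $\varsigma:=\tau_t+\tau_*\le\delta^2/C_2$ for all $t\in[t_1,T]$. We use only these times.

**Step 2: The hypotheses.** Let $\lambda=n^{-1/2}$, $\varepsilon=n^{-1/4}$ and $r=\sqrt{(\log n)/C_2}$, so that $\lambda=e^{-C_2r^2/2}$. Let $\chi$ be a smooth cutoff with uniformly bounded derivatives and $\mathbf 1_{\mathbb B(r-1)}\le\chi\le\mathbf 1_{\mathbb B(r)}$. Let $\phi$ be the first partial derivative of a smooth density supported in $\mathbb B(1/2)$. For $\vartheta_j\in[0,1]$, define

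$$
q_\vartheta=a_n\gamma_{\tau_*}+\lambda\Big(\chi+\varepsilon\sum_{j\in\mathbb Z^d,\ |j|\le r-2}\vartheta_j\,\phi(\cdot-j)\Big),\qquad a_n=1-\lambda\int\chi\to1.
$$

These densities belong to $\mathcal Q$. Changing one $\vartheta_j$ gives a $\chi^2$ divergence of at most $C\lambda\varepsilon^2=C/n$.

On $|z|\le(1+\delta)r/2$, write $\rho_\tau=a_n\gamma_\varsigma+\lambda e^f$. Uniformly in $\vartheta$, we have $f=o(1)$, and each derivative of $f$ in $(z,\tau)$ is bounded. Moreover,

$$
\partial_{\vartheta_j}f=\varepsilon e^{-f}(\phi*\gamma_\tau)(z-j)
$$

is $O(\varepsilon)$, together with its derivatives in $(z,\tau)$.

For each such $z$, pick $j=j(z)$ with $z_1-j_1\in[1,2]$ and $|z_i-j_i|\le1$ for $i\ge2$. Then $\partial_1\gamma_\tau\le-c$ on $z-j+\mathbb B(1/2)$, so $\partial_{\vartheta_j}f\le-c\varepsilon$ at $z$.

**Step 3: The leading term.** Let $\pi=a_n\gamma_\varsigma/\rho_\tau$. Direct differentiation gives

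$$
v^1=\frac{\pi z}{2\varsigma}-\frac{1-\pi}2\nabla f,\qquad
\mathcal D\pi=\pi(1-\pi)^2\frac{|z|^2}{2\varsigma^2}+(\text{terms of degree at most 1 in }z).
$$

We regard these expressions as polynomials in $z$, $\pi$, $1/\varsigma$ and the derivatives of $f$. Applying $\mathcal D$ to $z$, to $1/\varsigma$ or to a derivative of $f$ raises the degree in $z$ by at most one. By induction,

$$
v^k=\frac z{2\varsigma}\Big(\frac{|z|^2}{2\varsigma^2}\Big)^{k-1}S_k(\pi)+(\text{terms of degree at most }2k-2\text{ in }z),\tag{F.4}
$$

where $S_1(\pi)=\pi$ and $S_{k+1}=\pi(1-\pi)^2S_k'$.

The polynomial $S_K$ has degree $2K-1$. So $S_K'$ has no zero on some compact interval $I\subset(0,1)$ of positive length. Fix a smaller such interval $I'$ in the interior of $I$, and let

$$
\mathcal S_t=\Big\{z:\frac{a_n\gamma_\varsigma(z)}{a_n\gamma_\varsigma(z)+\lambda}\in I'\Big\}.
$$

On $\mathcal S_t$, the quantity $|z|^2$ ranges over an interval of length of order one, at bounded distance from $\varsigma\log n\le\delta^2r^2$. So $\mathcal S_t$ is a shell of volume at least $cr^{d-2}$ inside the region of Step 2. On it, $|z|\asymp r$, $\rho_\tau\ge\lambda/2$ and $\pi\in I$ for every $\vartheta$.

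Since $\partial_{\vartheta_j}\pi=-\pi(1-\pi)\partial_{\vartheta_j}f$, (F.3) and (F.4) give on $\mathcal S_t$

$$
\partial_{\vartheta_j}u^K=-\mu_t\dot\tau_t^K\,\frac z{2\varsigma}\Big(\frac{|z|^2}{2\varsigma^2}\Big)^{K-1}S_K'(\pi)\,\pi(1-\pi)\,\partial_{\vartheta_j}f+O(\varepsilon r^{2K-2}).
$$

For $j=j(z)$, the component along $z$ has magnitude at least $c\varepsilon r^{2K-1}$ and a sign independent of $\vartheta$. Switching $\vartheta_{j(z)}$ from $0$ to $1$ therefore changes $u^K(\mu_tz,t)$ by at least $c\varepsilon r^{2K-1}$.

**Step 4: Testing.** Draw the $\vartheta_j$ independently and uniformly from $\{0,1\}$. Fix $t$ and $z\in\mathcal S_t$, and condition on all coordinates except $\vartheta_{j(z)}$. By the two-point bound, every estimator of $u^K(\mu_tz,t)$ has average squared error at least $c\varepsilon^2r^{4K-2}$.

Integrate over $z\in\mathcal S_t$, using $\rho_\tau\ge\lambda/2$, and then over $t\in[t_1,T]$. The average risk is at least

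$$
c\,\lambda\,r^{d-2}\,\varepsilon^2r^{4K-2}=\frac{c\,r^{d+4K-4}}n\asymp\frac{(\log n)^{d/2+2K-2}}n.
$$

The maximal risk is at least the average risk, which proves part 2. □
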